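\documentclass[12pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\def\R{\mathbb R}
\def\H{\mathcal H}
\def\T{\mathcal T}
\def\ba{\mathbf a}
\def\bc{\mathbf c}
\def\be{\mathbf e}
\def\bS{\mathbf S}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Kernel-based function learning under optimistic exploration: divergence and linear regret of GP-UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In exploration-exploitation problems an agent estimates an unknown function and uses the estimate to decide where to measure next. The standard scheme is GP-UCB, which adds a multiple of the posterior standard deviation to the kernel ridge estimate and samples where the sum is largest. The multiple is commonly taken to grow logarithmically. For Mat\'ern kernels it has been an open question whether such a choice attains the minimax regret. We show that on general compact input spaces it does not even guarantee sublinear regret. For every Mat\'ern kernel of non-integer smoothness $\nu>1$, every dimension $d\ge2$, every fixed regularization and every power of the logarithm, we construct one compact set and one function of arbitrarily small norm with the following property. With probability arbitrarily close to one, the agent abandons the maximizer forever, and the uniform error of the estimate tends to infinity. The noise is independent and may be Gaussian with known variance.
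\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

An agent has to learn a function $\mu$ on a compact set $X$ from the measurements
\begin{equation}\label{MM}
y_t=\mu(x_t)+\xi_t,\qquad t=1,2,\ldots
\end{equation}
When $\mu$ lies in a reproducing kernel Hilbert space (RKHS), the usual estimate $\hat\mu_t$ is kernel ridge regression. Its behaviour under independent inputs is well understood \cite{SZ}. Giaretta, Bisiacco and Pillonetto \cite{GBP}, motivated by agents that explore a field and adapt their movements, gave conditions for uniform convergence when the sampling distribution varies in time. They take the noise to be independent of the inputs. This leaves out rules that choose the inputs from the current estimate.

The best known such rule is GP-UCB \cite{Srinivas}. It samples a maximizer of $\hat\mu_t+\beta_t\sigma_t$, where $\sigma_t$ measures the posterior uncertainty, and it is judged by the regret
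\[
\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_X\mu-\mu(x_t)\Big).
\]
If $\mu$ is drawn from a smooth Gaussian prior, $\beta_t$ of order $\sqrt{\log t}$ gives sublinear regret \cite{Srinivas}. For a fixed $\mu$ in a Mat\'ern RKHS, the known guarantees use parameters that grow polynomially \cite{Srinivas,CG,WWR}. They miss the minimax rate $T^{(\nu+d)/(2\nu+d)}$ \cite{SBC}, which other algorithms attain up to logarithms \cite{Valko,LiScarlett}. Vakili, Scarlett and Javidi \cite{VSJ} asked whether the loss comes from the algorithm or from its analysis, and whether confidence intervals of logarithmic width are valid.

There are several partial answers. Lattimore \cite{Lattimore} and Hu and Simchi-Levi \cite{HS} showed that such intervals can fail, using kernels and sampling rules built for the purpose. The Mat\'ern case and the regret of GP-UCB are left open in \cite{HS}. Wang and Zhang \cite{WZ} proved, under a uniform confidence assumption, that polynomially large optimism is suboptimal for Mat\'ern kernels. Linear regret is known for linear models with a small constant $\beta_t$ \cite{BAJC}. Xu \cite{Xu} obtained it along a sequence of horizons for two specific calibrations in a non-Mat\'ern example, and lists as open whether polylogarithmic optimism attains the Mat\'ern minimax rate.

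We answer this question in the negative for general compact input spaces. For Mat\'ern kernels with non-integer $\nu>1$, including the usual values $3/2$ and $5/2$, GP-UCB with $\beta_t\asymp(\log t)^a$ can have linear regret in the plane, whatever the exponent $a$. Moreover, $\sup_X|\hat\mu_t-\mu|$ can tend to infinity. The set and the function do not depend on the horizon, and the noise is independent and identically distributed.

Two known ideas lie behind the proof. First, optimistic sampling biases sample means downwards \cite{Nie,Shin}, by about $1/\beta_t$ standard errors when the arms are independent \cite{ChenLu,WCL}. Second, feedback can turn errors in nuisance parameters into a bias in another coefficient \cite{LaiWei}, and many such contributions can add up \cite{Lattimore}. We show that GP-UCB produces this accumulation by itself in the Mat\'ern geometry, and sustains it forever.

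Section \ref{Sec2} defines the estimator and the sampling rule and lists the assumptions. Section \ref{Sec3} states and proves the theorem. Section \ref{Sec4} specializes it to a standard configuration, and Section \ref{Sec5} concludes.

\section{Preliminaries}\label{Sec2}

\subsection{Regularized least squares and optimistic sampling}

Let $\H$ be the RKHS of a kernel $K$, with norm $\|\cdot\|$, and put $K_x=K(x,\cdot)$. For a fixed $\lambda>0$ define
\[
\hat\mu_t=\arg\min_{g\in\H}\ \sum_{\tau\le t}(y_\tau-g(x_\tau))^2+\lambda\|g\|^2,
\]
\[
\|g\|_t^2=\lambda\|g\|^2+\sum_{\tau\le t}g(x_\tau)^2,\qquad
\sigma_t(x)=\sup_{g\neq0}\frac{|g(x)|}{\|g\|_t}.
\]
Then $\hat\mu_t$ and $\sqrt\lambda\,\sigma_t$ are the posterior mean and standard deviation of the Gaussian model with covariance $K$ and noise variance $\lambda$. At time $t$, GP-UCB selects
\begin{equation}\label{UCB}
x_{t+1}\in\arg\max_{x\in X}U_t(x),\qquad U_t=\hat\mu_t+\beta_t\sigma_t .
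\end{equation}
Ties are broken by any measurable rule based on the past.

Let $e=\hat\mu_t-\mu$. Let $N_x$ be the number of visits to $x$ up to time $t$, and $S_x$ the sum of the noises at those visits. Define $N_I$ and $S_I$ in the same way for a set $I$. The normal equations are
\begin{equation}\label{Normal}
\hat\mu_t=\sum_x\alpha_xK_x,\qquad \lambda\alpha_x=S_x-N_xe(x).
\end{equation}
Equivalently, $\langle e,g\rangle_t=\sum_xS_xg(x)-\lambda\langle\mu,g\rangle$ for all $g\in\H$.

\subsection{Assumptions}

\noindent{\bf Kernel smoothness.} A Mat\'ern kernel on $\R^d$ has the form $K(x,x')=\kappa(|x-x'|)$, with Fourier transform proportional to $(\omega_0^2+|\omega|^2)^{-\nu-d/2}$. It satisfies $\kappa'<0$ on $(0,\infty)$. Its RKHS is the Sobolev space $H^{\nu+d/2}(\R^d)$, with an equivalent norm \cite{Wendland}.

\begin{assumption}\label{A1}
$K$ is a Mat\'ern kernel on $\R^d$, $d\ge2$, and $\nu>1$ is not an integer.
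\end{assumption}

\noindent{\bf Data generation.} The next condition allows any power of the logarithm and any leading constant.

\begin{assumption}\label{A2}
The data follow \eqref{MM} and \eqref{UCB}. The $\xi_t$ are independent, identically distributed, centred and sub-Gaussian, with variance $\sigma_\xi^2>0$. The deterministic sequence $\beta_t\ge0$ is nondecreasing. For large $t$, $\beta_t/t$ is nonincreasing and $\beta_t\asymp(\log t)^a$ for some $a>0$.
\end{assumption}

\section{The main result}\label{Sec3}

\begin{theorem}\label{Main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\epsilon>0$. There exist a countable compact set $X\subset\R^d$ of diameter less than one, a function $\mu\in\H$ with $\|\mu\|\le\epsilon$, a point $x^+\in X$ with $\mu(x^+)>\sup_{X\setminus\{x^+\}}\mu$, and a time $t_*$ with the following property. With probability at least $1-\epsilon$, one has $x_t\ne x^+$ for all $t>t_*$, and
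\[
\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{T}>0,\qquad
\lim_{t\to\infty}\ \sup_{x\in X}|\hat\mu_t(x)-\mu(x)|=\infty .
\]
\end{theorem}

The set $X$ lies close to a line. It contains many tiny cells, and one point of each cell is lifted slightly off the line. Optimistic sampling gives the coefficient $\alpha_x$ of the lifted point a small negative mean. The estimator reads this as evidence of a negative slope across the line. All cells share that slope, and their contributions grow faster than $\beta_t$. The maximizer $x^+$ lies above the line, so it always looks worse than its mirror image $x^-$.

\subsection{Proof of the main result}

The restriction of $K$ to a plane is a Mat\'ern kernel with the same $\nu$, and functions in its RKHS extend to $\R^d$ with the same norm. We may therefore take $d=2$. Write $x=(u,z)$, and let $\bar x=(u,0)$ be the projection on the \emph{axis} $z=0$. ``Even'' and ``odd'' refer to the variable $z$. Even and odd functions are orthogonal in $\H$. Put $q=\lceil\nu\rceil$ and $\nu'=\min(\nu,2)$.

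\subsubsection{Localization in the RKHS}

Fix a smooth radial function $\chi$, with values in $[0,1]$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Let $\chi_r=\chi(\cdot/r)$, and let $\T g$ be the Taylor polynomial of $g$ of degree $q-1$. Both are centred at the point under discussion, as is the ball $\mathbb B_r$. We use the following facts, for $r\le1$.
\begin{itemize}
\item[(S1)] $\H$ embeds in the H\"older space $C^{q-1,\nu-q+1}$ \cite{Triebel}. Hence $|g(x)-g(\bar x)|\le C|z|\,\|g\|$, and the bound improves to $C|z|^{\nu'}\|g\|$ for even $g$.
\item[(S2)] $\|g(\cdot/r)\|\le Cr^{-\nu}\|g\|$. Hence $\chi_r$ times a monomial of degree $j<q$ has norm at most $Cr^{j-\nu}$.
\item[(S3)] $\|\chi_r(g-\T g)\|\le C\|g\|$.
\item[(S4)] Let the centre and $x^{(1)},\ldots,x^{(q)}$ lie on the axis, with the offset of $x^{(k)}$ within $r/4$ of $kr$. Then at the centre, for $j<q$,
\[
|\partial_u^jg|\le Cr^{\nu-j}\Lambda(g),\qquad \Lambda(g):=\|g\|+r^{-\nu}\max_k|g(x^{(k)})| .
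\]
\end{itemize}
Fact (S2) is a change of variables in the Fourier integral. For (S3), consider $r^{-\nu}(g-\T g)(r\,\cdot)$ on $\mathbb B_3$. Its $C^{q-1}$ norm is $O(\|g\|)$ by (S1), and so is its Sobolev seminorm of order $\nu+1$, by scale invariance. Multiply by $\chi$ and apply (S2). Fact (S4) follows from (S1) and Lagrange interpolation of $\T g$ on the axis.

\begin{lemma}\label{Loc}
Let $\eta\in\H$ represent a finite linear combination $\mathfrak m$ of point evaluations in $\mathbb B_r$ and derivatives of order less than $q$ at the centre. Suppose that $\mathfrak m$ annihilates polynomials of degree less than $q$. If $64r\le R\le1$, there is $g\in\H$ supported in $\mathbb B_R$ with
\[
\T g=0,\qquad\|\eta-g\|\le C(r/R)^\theta\|\eta\|,
\]
where $\theta=\frac12\min(q-\nu,\nu-q+1)>0$.
\end{lemma}

\begin{proof}
Let $\|\eta\|=1$. For $\phi$ smooth near $\mathbb B_{2r}$, Taylor's formula and (S2) give
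\begin{equation}\label{Moments}
|\mathfrak m(\phi)|=|\langle\eta,\chi_r(\phi-\T\phi)\rangle|
\le Cr^{q-\nu}\sup_{\mathbb B_{2r}}\big(|\nabla^q\phi|+r|\nabla^{q+1}\phi|\big).
\end{equation}
Put $\rho=\sqrt{rR}$. Split $\eta=K*\mathfrak m$ into $\eta^{\rm lo}+\eta^{\rm hi}$ with the Fourier multipliers $\chi(\rho\omega)$ and $1-\chi(\rho\omega)$. By \eqref{Moments}, $|\hat{\mathfrak m}(\omega)|\le Cr^{q-\nu}|\omega|^q$ for $|\omega|\le2/\rho$. Hence
\[
\|\eta^{\rm lo}\|^2\le C\int_{|\omega|\le2/\rho}|\omega|^{-2\nu-2}|\hat{\mathfrak m}(\omega)|^2d\omega\le C(r/\rho)^{2(q-\nu)} .
\]
Let $K^{\rm hi}$ be the high-frequency part of $K$. Integration by parts gives $|\nabla^jK^{\rm hi}(x)|\le C_{j,n}\rho^{2\nu-j}(\rho/|x|)^n$ for all large $n$. By \eqref{Moments} again,
\[
|\nabla^j\eta^{\rm hi}(x)|\le C_{j,n}r^{q-\nu}\rho^{2\nu-q-j}(\rho/|x|)^n,\qquad |x|\ge4\rho .
\]
Rescaling by $\rho$ and using (S2), we find that $g_0=\chi_{4\rho}\eta^{\rm hi}$ satisfies $\|\eta-g_0\|\le C(r/\rho)^{q-\nu}$.

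Since $g_0$ vanishes outside $\mathbb B_{8\rho}$, (S1) bounds its derivatives of order $j<q$ by $C\rho^{\nu-j}$. Thus $\|\chi_{R/2}\T g_0\|\le C(\rho/R)^{\nu-q+1}$. Take $g=g_0-\chi_{R/2}\T g_0$.
\end{proof}

\subsubsection{The input space and the regression function}

Choose $b\ge2$ with $B:=ab\ge q+1$, an integer $s\ge10B$, and $D=15s$. Set
\[
r_l=\exp(-l^b),\qquad t_l=\lceil r_l^{-2\nu}\,l^{\log l}\rceil .
\]
\emph{Epoch $l$} is the time interval $[t_l,t_{l+1})$. In it $\beta_t\asymp l^B$, and we write $L=\log l$.

The construction uses a small constant $c_0$ and a large integer $l_0$, which is chosen last. Constants $c,C>0$ never depend on $l_0$, the epoch or the time. The symbol $\delta_l$ stands for a bound of the form $C\exp(-l^c)$, which may change from line to line. It absorbs factors $l^{C\log l}$, it dominates $r_{l+1}/r_l$, and it dominates $\delta_i$ when $i\ge l^{1/10}$.

A \emph{cell} of level $i$ with centre $(u,0)$ consists of the $q+3$ points
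\[
(u-r_{i+1},0),\quad(u,w_i),\quad(u+r_{i+1},0),\quad(u+kr_i,0)\ \ (1\le k\le q),
\]
numbered in this order. Point $2$ is the \emph{probe}, and the last $q$ points are the \emph{guards}. Let $P_i$ be $\lambda$ times the inverse kernel matrix of the projected cell. It depends on neither $u$ nor $w_i$. Define
\[
p_i=\tfrac14(P_i)_{22},\qquad w_i=i^{s-D}p_i^{-1/2},\qquad\Delta_i=c_0\,i^Bp_i^{-1/2},\qquad\bc=(-1,2,-1,0,\ldots,0)^\top .
\]
We write $|\ba|_A^2=\ba^\top A\ba$, and $\mathbf 1_2$ for the second coordinate vector.

\begin{lemma}\label{Prec}
One has $r_i^{-2\nu}\le\delta_ip_i$, $\ p_i\le Cr_{i+1}^{-2\nu}$, and $\|P_i-p_i\bc\bc^\top\|\le\delta_ip_i$.
\end{lemma}

\begin{proof}
The number $|\ba|_{P_i}/\sqrt\lambda$ is the least norm of an interpolant of $\ba$ on the projected cell. A bump of radius $r_{i+1}/4$ gives the upper bound on $p_i$.

An interpolant $g$ of $\mathbf 1_2$ vanishes at the guards. By (S4) and Taylor's formula, its second difference on the first three points is at most $C(r_{i+1}/r_i)^{\nu'}r_i^\nu\|g\|$ in modulus. Hence $\sqrt{p_i}\ge c(r_i/r_{i+1})^{\nu'}r_i^{-\nu}$.

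If $\bc^\top\ba=0$, interpolate the first three values by an affine function times $\chi_{r_i/4}$, and the guard values by bumps. This gives
\[
|\ba|_{P_i}\le C(r_i/r_{i+1})r_i^{-\nu}|\ba|\le\delta_i\sqrt{p_i}\,|\ba| .
\]
For general $\ba$, apply this bound to $\ba-\frac12(\bc^\top\ba)\mathbf 1_2$.
\end{proof}

In particular,
\begin{equation}\label{Small}
w_i+\Delta_i\le\delta_ir_i^\nu,\qquad t_i\le\delta_ip_i .
\end{equation}
For $i\ge l_0^2$, \emph{group $i$} is the union of the $i^D$ cells of level $i$ whose centres have abscissae
\[
(q+1)r_{i-D-1}+\sum_{j=i-D}^{i-1}d_jr_j,\qquad d_j\in\{1,\ldots,i\}.
\]
Let $X_0$ consist of the origin, the points $(kr_l,0)$ with $1\le k\le q$ and $l\ge l_0$, and all the groups. Put
\[
t_*=t_{2l_0^2},\qquad z_0=t_*^{-2},\qquad x^\pm=(\tfrac12,\pm z_0),\qquad X=X_0\cup\{x^+,x^-\}.
\]
The only accumulation point of $X$ is the origin, so $X$ is compact. Define
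\[
\mu(x)=z_0\,z\,\chi_{1/8}\big(x-(\tfrac12,0)\big)-\sum_{i\ge l_0^2}\Delta_i\,\chi_{r_{i-D-1}/8}\big(x-((q+1)r_{i-D-1},0)\big).
\]
Then $\mu(x^\pm)=\pm z_0^2$, $\mu=-\Delta_i$ on group $i$ and on its projection, and $\mu=0$ on the rest of $X$. By (S2) and \eqref{Small}, $\|\mu\|\le\min(\epsilon,1)$ for large $l_0$.

The construction writes each abscissa in $X_0$ as $\sum_jd_jr_j$, with integer digits $|d_j|\le2j$. An \emph{$l$-cluster}, for $l\ge l_0$, is a maximal subset of $X_0$ on which the digits $d_j$, $j<l$, are constant. Its centre is the axis point with abscissa $\sum_{j<l}d_jr_j$. Its projection lies within $Clr_l$ of the centre, and all other points of $X$ are at distance at least $r_{l-1}/2$.

An $l$-cluster is \emph{branching} if it contains the origin or is a union of cells of a group $i$ with $l<i\le l+D$. Its probes all belong to groups $i>l$. The cells of group $l$ are also $l$-clusters. The \emph{marks} of a branching $l$-cluster, or of a cell of group $l$, are its $q$ subsets with $d_l=1,\ldots,q$. Such a cluster is \emph{resolved} once each mark has had at least $r_l^{-2\nu}$ visits.

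\subsubsection{A good event and two crude bounds}

Call $(i,\beta)$ an \emph{$l$-pair} if $i$ is a group with $l^{1/10}\le i\le l$, and $\beta$ is a multiple of $l^{-B}$ within $l^{-B}$ of some $\beta_t$ of epoch $l$. For such a pair put
\begin{equation}\label{Pair}
n=\frac{\beta^2}{\Delta_i^2},\qquad\varepsilon=\frac{p_i}{n}=\frac{c_0^2i^{2B}}{\beta^2},\qquad
\Gamma(m)=\big(\diag(m)+\varepsilon\bc\bc^\top\big)^{-1},\quad m\in[\tfrac12,2]^{q+3}.
\end{equation}
We fix $c_0$ so that $\varepsilon$ is always below a sufficiently small constant depending only on $q$. We have $\partial\Gamma_{kk}/\partial m_j=-\Gamma_{kj}^2$, $\Gamma_{kk}\asymp1$, and $\Gamma_{kj}=O(\varepsilon)$ for $j\ne k$. By the implicit function theorem, there is $m^*$ with $m_k^*=1+O(\varepsilon)$ such that $\Gamma_*=\Gamma(m^*)$ has unit diagonal.

As usual \cite{LS}, we realize the noise by attaching an independent noise sequence to each point of $X$, read one term per visit. We work on the event that the following hold for every $l\ge l_0-1$.
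\begin{itemize}
\item[(E1)] For $t\le t_{l+1}$, one has $|\xi_t|\le l^b$ and $|S_I|\le L\sqrt{N_I}$. Here $I$ is $\{x^+\}$, $\{x^-\}$, a $j$-cluster with $j\le l^2$, or the set of $k$-th points of the cells of a group $i\le l$.
\item[(E2)] For each $l$-pair and each point of group $i$, the partial sums of its noise sequence oscillate by at most $L^2\sqrt{n/\beta}$ on every subinterval of $[0,2n]$ of length $L^2n/\beta$.
\item[(E3)] For each $l$-pair, let $W_k^*$ be $n^{-1/2}$ times the sum of the first $\lfloor nm_k^*\rfloor$ noises at point $k$ of a cell. The average of $W^*W^{*\top}$ over the cells of group $i$ is entrywise within $1/\beta$ of $\sigma_\xi^2\diag(m^*)$.
\end{itemize}
By the sub-Gaussian maximal inequality, the probability that $|S_I|$ reaches $h$ while $N_I\le N$ is at most $2e^{-ch^2/N}$. Use dyadic values of $N$ for (E1), and blocks of length $2L^2n/\beta$ for (E2). At level $l$, these conditions fail with probability at most $l^Ce^{-cL^2}$.

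For (E3), there are $O(l^{2B+1})$ pairs, each with at least $l^{15B}$ independent cells. Chebyshev's inequality bounds the failure probability by $Cl^{1-11B}$. Both bounds are summable in $l$, so the event has probability at least $1-\epsilon$ for large $l_0$.

We prove by induction on $t\ge t_*$ that $U_t(x^+)<U_t(x^-)$. Thus, \emph{in all statements about a time $t$, we assume that $x^+$ was not selected at any time in $[t_*,t)$.} For $t\le t_*$ this assumption is empty.

In epoch $l$, call the points in the $4ql$-cluster of the origin \emph{deep}. The \emph{atoms} are the set of deep points and the remaining singletons of $X$. There are at most $l^C$ atoms, and only $O(l)$ when $l=l_0-1$. Since $t_{l+1}r_{4ql}\le\delta_l$, moving the deep points to the origin changes $\sum_xS_xg(x)$ and $(\sum_xN_xg(x)^2)^{1/2}$ by at most $\delta_l\|g\|$.

\begin{lemma}\label{Crude}
Let $l\ge l_0-1$. For $t\le t_{l+1}$ one has $\|e\|_t\le l^C$, and $\|e\|_t\le C\sqrt l\,L$ if $l=l_0-1$. For every $t$ in epoch $l$ there is $t'\in[t(1-l^{-2B}),t)$ with $\max_XU_{t'}\le l^Ct^{-1/2}$.
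\end{lemma}

\begin{proof}
By (E1) and the Cauchy--Schwarz inequality, $|\sum_xS_xg(x)|\le CL(\#\text{atoms})^{1/2}\|g\|_t$. Take $g=e$ in the normal equations to get the first claim.

In the given interval, some atom is selected at least $t\,l^{-C}$ times. Let $t'$ be the last of these times and $x$ the selected point. Then $\sigma_{t'}(x)\le l^Ct^{-1/2}$, so
\[
\max_XU_{t'}=U_{t'}(x)\le\mu(x)+l^Ct^{-1/2}.
\]
Finally $\mu(x)\le0$ unless $x=x^+$. In that case $t'<t_*$ and $\mu(x)=z_0^2\le t^{-1/2}$.
\end{proof}

\subsubsection{Every cluster is explored in time}

\begin{lemma}\label{Test}
Let $I$ be a branching $j$-cluster or a cell of group $j$. Let $Z\subset I$ be finite and contain a chosen point of each mark. Define $\Lambda$ as in (S4), using $r_j$ and the projections of the chosen points. For every $G\in\mathrm{span}\{K_{\bar x}:x\in Z\}$ there is $g\in\H$, supported within $r_{j-1}/4$ of the centre, such that
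\[
g(x)=G(\bar x)\quad(x\in Z),\qquad\|g-G\|\le\delta_j\Lambda(G).
\]
\end{lemma}

\begin{proof}
Let $\eta$ be the orthogonal projection of $G$ on those combinations of the $K_{\bar x}$, $x\in Z$, that annihilate polynomials of degree less than $q$. Then $G-\eta$ agrees with such a polynomial on the projection $\bar Z$.

Lemma \ref{Loc}, with $r=Cjr_j$ and $R=r_{j-1}/4$, gives $\eta=g_1+v$ with $\|v\|\le\delta_j\|G\|$. Put $g_2=g_1+\chi_r(v-\T v)$. Then $\T g_2=0$, and $\|g_2\|\le(1+\delta_j)\|G\|$ by (S3). On $\bar Z$, the difference $G-g_2$ is a polynomial $Q(u)$ of degree less than $q$. At the chosen points $|Q|\le Cr_j^\nu\Lambda(G)$, by (S1). Interpolation and (S2) give $\|\chi_{R/2}Q\|\le\delta_j\Lambda(G)$.

Let $g_3$ be the even part of $g_2+\chi_{R/2}Q$. It equals $G$ on $\bar Z$, so $g_3-G\perp G$, and
\[
\|g_3-G\|^2=\|g_3\|^2-\|G\|^2\le\delta_j\Lambda(G)^2 .
\]
Finally, correct the value of $g_3$ at each probe of $Z$ in group $i$ by a bump of radius $r_{i+1}/4$. By (S1) and \eqref{Small}, the corrections have total norm at most $C\sum_{i\ge j}i^Dr_i^{\nu\nu'}r_{i+1}^{-\nu}\|g_3\|\le\delta_j\Lambda(G)$.
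\end{proof}

Let $t$ be in epoch $l$, let $j\ge l^{1/10}$, and let $Z$ include all visited points of $I$. Computing $\langle\hat\mu_t,g\rangle$ from \eqref{Normal} and using Lemma \ref{Crude}, we obtain
\begin{equation}\label{Local}
\sum_{x\in I}\alpha_xG(\bar x)=\langle\hat\mu_t,G\rangle+O(\delta_l\Lambda(G)).
\end{equation}
Define the local norm $\|G\|_I^2=\lambda\|G\|^2+\sum_{x\in I}N_xG(\bar x)^2$. If $I$ is resolved, choose in each mark a visited point minimizing $|G(\bar x)|$. Then $\Lambda(G)\le C\|G\|_I$, and $\|g\|_t\le(1+\delta_l)\|G\|_I$.

For $x^\circ\in I$, let $G^\circ$ represent evaluation at $\bar x^\circ$ in the local norm. It lies in the above span once $x^\circ$ is added to $Z$. Since $G^\circ(\bar x^\circ)=\|G^\circ\|_I^2$, a resolved cluster satisfies
\begin{equation}\label{SigLow}
\sigma_t(x^\circ)\ge(1-\delta_l)\|G^\circ\|_I .
\end{equation}

\begin{lemma}\label{Explore}
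For $l\ge l_0$, all branching $l$-clusters and all cells of group $l$ are resolved at time $t_l$. Moreover $U_t(0)\ge0$ for $t\ge t_{l_0}$.
\end{lemma}

\begin{proof}
Let $t$ be in epoch $l$, let $I$ be a resolved branching $l$-cluster, and let $x^\circ\in I$ lie on the axis. We first show that
\begin{equation}\label{Conf}
|e(x^\circ)|\le\tfrac12\beta_t\sigma_t(x^\circ).
\end{equation}
We have $e(x^\circ)=\lambda\langle e,G^\circ\rangle+\sum_{x\in I}N_xe(\bar x)G^\circ(\bar x)$. The probes of $I$ satisfy $w_i\sqrt t\le\delta_l$ by \eqref{Small}. So $e(\bar x)$ can be replaced by $e(x)$ at a cost $\delta_l\|G^\circ\|_I$. Then \eqref{Normal} and \eqref{Local} give
\[
e(x^\circ)=\sum_{x\in I}S_xG^\circ(\bar x)+O(\|G^\circ\|_I).
\]

Split $I$ into its $(l+q)$-clusters, of which there are $O(l^q)$. On each of them, replace $G^\circ(\bar x)$ by its value of least modulus over the visited points. By (E1), the resulting sum is $O(l^{q/2}L\|G^\circ\|_I)$.

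By (S4) and (S1), $G^\circ$ has Lipschitz constant at most $l^Cr_l^{\nu-1}\|G^\circ\|_I$ on the projection of $I$. Convexity of $l^b$ gives $r_{l+q}/r_l\le(r_{l+1}/r_l)^q$. Summing over atoms, the cost of the replacement, divided by $\|G^\circ\|_I$, is at most
\[
l^C\sqrt t\;r_{l+q}r_l^{\nu-1}+\delta_l\le l^{C\log l}(r_{l+1}/r_l)^{q-\nu}+\delta_l\le\delta_l .
\]
Since $B\ge q+1$, \eqref{Conf} follows from \eqref{SigLow}. In epoch $l_0-1$, \eqref{Conf} holds on all of $X$ by Lemma \ref{Crude}.

Now argue by induction on $l\ge l_0-1$. Lemma \ref{Crude}, applied at $t_{l+1}-1$, gives a time $t'$ in epoch $l$ with $\max_XU_{t'}\le r_{l+1}^\nu$. Suppose that a mark of a branching $(l+1)$-cluster, or of a cell of group $l+1$, then has fewer than $r_{l+1}^{-2\nu}$ visits. Take an axis point $x^\circ$ in this mark. Testing with $\chi_{r_{l+1}/8}$ gives $\sigma_{t'}(x^\circ)\ge cr_{l+1}^\nu$.

If $l\ge l_0$, the mark lies in a branching $l$-cluster. So \eqref{Conf} applies in every case, and \eqref{Small} yields $U_{t'}(x^\circ)\ge(c\beta_{t'}-\delta_l)r_{l+1}^\nu$. This is a contradiction. The last claim is \eqref{Conf} at the origin.
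\end{proof}

\subsubsection{The slope across the axis}

Let $t$ be in epoch $l\ge l_0$, and put $l_1=\max(l_0,\lceil l^{1/10}\rceil)$. Call the points and groups in the $l_1$-cluster of the origin \emph{young}. The set $Y$ of all other points of $X$ satisfies $L\sqrt{|Y|}\le l^{0.8s}$. Define
\[
\Theta_i=w_i\sum_{\text{probes $x$ of group }i}\alpha_x,\qquad\Theta=\sum_{i\text{ young}}\Theta_i .
\]
Let $\psi\in\H$ represent $g\mapsto\partial_zg(0)$. In a cell of group $i$, we index counts and coefficients by the numbers of the points. Let $\be$ and $\bS$ collect the values of $e$ and $S_x$, and put
\[
A=\diag(N_k)+P_i,\qquad\varsigma_k^2=(A^{-1})_{kk}.
\]
By (E1), $|\bS|_{A^{-1}}\le CL$ when $i\le l$.

\begin{lemma}\label{Split}
(a) The groups $i>l$ contribute $O(\delta_l)$ to $\Theta$.

(b) One has $\hat\mu_t=H+\eta+\Theta\psi+O(\delta_l)$ in $\H$. Here $\eta$ is even and $|\eta(x^+)|\le\delta_l$. Also $H=\sum_{x\in Y}\alpha_xK_x+J$, where $J$ represents a combination of the functionals $\partial_u^jg(0)$, $j<q$, and
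\[
\|H\|\le C(|\Theta|+l^{0.8s}).
\]

(c) In each cell of a young group $i\le l$, the value of $\sigma_t$ at point $k$ is $\varsigma_k(1+O(l^{-3B}))$, and
\[
|\be-A^{-1}\bS|_A\le Cl^{-3B},\qquad\lambda\alpha_2=(P_iA^{-1}\bS)_2+O(l^{-3B}\sqrt{p_i}).
\]
\end{lemma}

\begin{proof}
\emph{Cell equations.} Let $\Omega$ be the norm of the odd part of $\hat\mu_t$. Take a cell of a young group $i\le l$. It is resolved by Lemma \ref{Explore}. Apply \eqref{Local} to the least-norm interpolant $G$ of a vector $\ba$ on the projected cell. Then $\|G\|_I=|\ba|_A$, and $\lambda\langle\hat\mu_t,G\rangle$ is $\ba^\top P_i$ applied to the values of $\hat\mu_t$ on the projected cell.

These values differ from $\be$ in two ways. The constant vector $-\Delta_i$ has $P_i$-norm at most $C\Delta_ir_i^{-\nu}\le\delta_l$. At the probe there is a further difference, at most $C(w_i\Omega+w_i^{\nu'}l^C)$ by (S1). With $\zeta_i=i^{s-D}\Omega+\delta_l$, we get
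\[
\Big|\lambda\sum_k\alpha_k\ba_k-\ba^\top P_i\be\Big|\le C\zeta_i\Lambda(G).
\]
In general $\Lambda(G)\le C|\ba|_A$. For $\ba=\mathbf 1_2$ we have $\Lambda(G)\le C\sqrt{p_i}$, since $G$ vanishes at the guards. Using \eqref{Normal} and $|P_i\mathbf 1_2|_{A^{-1}}\le2\sqrt{p_i}$, we obtain
\begin{equation}\label{CellEq}
|\be-A^{-1}\bS|_A\le C\zeta_i,\qquad\lambda\alpha_2=(P_iA^{-1}\bS)_2+O(\zeta_i\sqrt{p_i}).
\end{equation}
In particular $|\alpha_2|\le C\sqrt{p_i}(L+\zeta_i)$.

For the groups $i>l$ use \eqref{Normal} directly. Over their non-deep probes, $\sum|\alpha_x|\le l^C\sqrt t$ and $w_i\sqrt t\le\delta_l$. Over their deep probes, $\sum|\alpha_x|\le l^Ct$ and $w_it\le\delta_l$. This proves (a). Altogether,
\begin{equation}\label{Abs}
\sum_{\text{young probes}}w_i|\alpha_x|\le Cl^{s+1}L+C\Omega\sum_{i\ge l_0^2}i^{2s-D}.
\end{equation}
By Lemma \ref{Crude}, this is at most $l^C$.

\emph{Decomposition.} By (S1), a young probe satisfies $\|K_x-K_{\bar x}-w_i\psi\|\le\delta_lw_i$. Hence
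\[
\hat\mu_t=\sum_{x\in Y}\alpha_xK_x+\sum_{x\text{ young}}\alpha_xK_{\bar x}+\Theta\psi+O(\delta_l).
\]
Write the second sum as $J+\eta$, where $J$ represents $g\mapsto\sum_{x\text{ young}}\alpha_x(\T g)(\bar x)$ and $\T$ is centred at the origin. Then $\eta$ is even, and Lemma \ref{Loc} applies to it with $r=Cl_1r_{l_1}$ and $R=r_{l_1-1}/8$.

The function given by that lemma is orthogonal to $J$ and to every $K_x$, $x\in Y$. Thus $|\langle\eta,H\rangle|\le\delta_l\|\eta\|\|H\|$ and $|\eta(x^+)|\le\delta_l\|\eta\|$. Since $\|H+\eta\|\le l^C$, it follows that $\|\eta\|\le l^C$. Therefore
\[
\|H\|^2\le\langle H,e\rangle+C(|\Theta|+1)\|H\| .
\]
For $x\in Y$, \eqref{Normal} and (E1) give $\alpha_xe(x)\le L^2/(4\lambda)$. The coefficient of $\partial_u^jg(0)$ in $J$ equals $\langle H,\chi_Ru^j\rangle/j!$, which is $O(R^{j-\nu}\|H\|)$. The $l$-cluster of the origin is resolved, so (S4) gives $|\partial_u^je(0)|\le l^Cr_l^{\nu-j}$. Hence $\langle H,e\rangle\le C|Y|L^2+\delta_l\|H\|$, and (b) follows.

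\emph{Proof of (c).} Since $\eta$ is even, (b) gives $\Omega\le C(|\Theta|+l^{0.8s})$. Insert \eqref{Abs}. For large $l_0$ its last term can be absorbed, so $\Omega\le Cl^{s+1}L$. Young groups have $i^{s-D}\le l^{-1.4s}$. Thus $\zeta_i\le Cl^{-3B}$ in \eqref{CellEq}.

The lower bound on $\sigma_t$ is \eqref{SigLow}. For the upper bound, let $\ba$ be the values of any $g\in\H$ on the cell. By (S1), $|\ba|_{P_i}\le(\sqrt\lambda+Cw_i\sqrt{p_i})\|g\|$. Hence $|\ba_k|\le\varsigma_k|\ba|_A\le\varsigma_k(1+Ci^{s-D})\|g\|_t$.
\end{proof}

A group that is young at time $t$ was young at all earlier times. So, at point $k$ of a cell in a young group $i\le l$,
\begin{equation}\label{Index}
U_\tau=-\Delta_i+\varsigma_k(\beta_\tau+O(L)),\qquad N_k\le\varsigma_k^{-2}\le N_k+5p_i,\qquad t_i\le\tau\le t,
\end{equation}
where $N_k$ and $\varsigma_k$ are evaluated at time $\tau$.

\subsubsection{The bias produced by the cells}

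The next lemma is the core of the proof.

\begin{lemma}\label{Bias}
Let $t$ be in epoch $l$, and let $i\le l-2$ be a young group. Take an $l$-pair $(i,\beta)$ with $|\beta-\beta_t|\le l^{-B}$. Then
\[
\Theta_i=\frac{i^s}{\lambda\beta}\Big(-24\sigma_\xi^2\,\varepsilon^{5/2}(1+O(\varepsilon))+O(L^3\beta^{-1/2})\Big),
\]
where the constant in $O(\varepsilon)$ depends only on $q$.
\end{lemma}

\begin{proof}
Fix a cell. With $n$ from \eqref{Pair}, put
\[
m_k=N_k/n,\qquad W=\bS/\sqrt n,\qquad v=\Gamma(m)W,\qquad\rho=L^2\beta^{-1/2}.
\]
Let $V_k(\tau)$ be $\sqrt n\,U_\tau$ at point $k$.

\emph{Step 1: rough counts.} A point selected at a time $\tau\ge t_i$ has $U_\tau\ge U_\tau(0)\ge0$. By \eqref{Index}, its count then satisfies
\begin{equation}\label{Count}
\Delta_i\sqrt{N_k}\le\beta_\tau+CL .
\end{equation}
Since $t_i\le\delta_ln$, all $m_k$ stay below $2$ up to time $t$.

Let $t'$ be given by Lemma \ref{Crude}. Then $\beta_t-\beta_{t'}=O(1/\beta)$ by Assumption \ref{A2}. As $n\le l^Cr_{l-1}^{-2\nu}\le\delta_lt$, we have $V_k(t')\le\delta_l$ for all $k$. By \eqref{Index}, $m_k\ge0.9$ from time $t'$ on.

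Let $\tau_k<t$ be the last time at which point $k$ was selected. Then $\tau_k\ge t_i$, and \eqref{Count} gives $\beta_{\tau_k}\ge\beta/2$. At that time point $k$ has the largest value of $U$, so \eqref{Index} gives $m_j\ge1/2$ for all $j$.

Thus, from time $\min(t',\min_k\tau_k)$ up to $t$, Lemmas \ref{Prec} and \ref{Split}(c) give
\begin{equation}\label{V}
V_k(\tau)=-\beta+v_k+\beta_\tau\sqrt{\Gamma_{kk}(m)}+O(\beta^{-2}),\qquad|v|\le CL .
\end{equation}
By (E2), $v$ changes by $O(\rho)$ whenever $m$ changes by $O(L/\beta)$. A single visit changes $m$ by $1/n\le\delta_l$, which we absorb in the errors.

\emph{Step 2: $V_k(t)\le C\rho$.} Let $h$ be the largest increment of a coordinate of $m$ on $[t',t]$, attained at $j$. If $h>0$, then $\tau_j\ge t'$ and $V_j(\tau_j)\ge0$, whereas $V_j(t')\le\delta_l$. Between these times $\sqrt{\Gamma_{jj}}$ decreases by at least $ch-\delta_l$. So \eqref{V} forces $h\le CL/\beta$. Hence $v$ changes by $O(\rho)$ on $[t',t]$. The $\Gamma_{kk}$ can only decrease, and the claim follows.

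\emph{Step 3: $V_k(t)\ge-C\rho$.} Now let $h$ be the largest increment on $[\tau_k,t]$, attained at $j$. We show that $h\le C\rho/\beta$. This is clear if $j=k$. Otherwise $\tau_j>\tau_k$. Consider
\[
\frac{V_j-V_k}{\beta_\tau}=\frac{v_j-v_k}{\beta_\tau}+\sqrt{\Gamma_{jj}}-\sqrt{\Gamma_{kk}}+O(\beta^{-3}).
\]
It is nonpositive at $\tau_k$ and nonnegative at $\tau_j$. In between, point $k$ receives only one visit. So $\sqrt{\Gamma_{jj}}-\sqrt{\Gamma_{kk}}$ decreases by at least $(c-C\varepsilon^2)h-\delta_l$, and $(v_j-v_k)/\beta_\tau$ must make up for this.

The bound $|v|\le CL$ first gives $h\le CL/\beta$. Comparing $V_k(\tau_k)\ge0$ with Step 2 then gives $\beta_t-\beta_{\tau_k}\le CL$. Consequently $(v_j-v_k)/\beta_\tau$ changes by only $O(\rho/\beta)$, and $h\le C\rho/\beta$. Since $\beta_t\ge\beta_{\tau_k}$, \eqref{V} yields $V_k(t)\ge V_k(\tau_k)-C\rho\ge-C\rho$.

\emph{Step 4: expansion.} By Steps 2 and 3, at time $t$,
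\[
\Gamma_{kk}(m)=1-2v_k/\beta+O(\rho/\beta)\qquad\text{for all }k.
\]
The Jacobian of the left side is $-\Gamma\circ\Gamma$, where $\circ$ is the entrywise product. It is uniformly diagonally dominant on $[\frac12,2]^{q+3}$. Hence $m-m^*=O(L/\beta)$, and Taylor's formula gives
\[
m-m^*=\frac2\beta(\Gamma_*\circ\Gamma_*)^{-1}v+O(\rho/\beta).
\]
By (E2), $v=v^*+O(\rho)$ with $v^*=\Gamma_*W^*$. The exact identity $v=\Gamma_*W-\Gamma_*\diag(m-m^*)v$ now gives
\begin{equation}\label{Expand}
\bc^\top v=\bc^\top\Gamma_*W-\frac2\beta\sum_k(\Gamma_*\bc)_k\,v_k^*\big[(\Gamma_*\circ\Gamma_*)^{-1}v^*\big]_k+O(L\rho/\beta).
\end{equation}

\emph{Step 5: averaging over cells.} By (E1), the first term in \eqref{Expand} has average $O(Li^{-D/2})$. By (E3), the sum has average $\sigma_\xi^2\mathcal Q+O(1/\beta)$, where
\[
\mathcal Q=\sum_k(\Gamma_*\bc)_k\big[(\Gamma_*\circ\Gamma_*)^{-1}\Sigma\big]_{kk},\qquad\Sigma=\Gamma_*\diag(m^*)\Gamma_* .
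\]
Write $\Gamma_*=\mathrm{Id}+E$. Then $E_{kk}=0$, and $E_{kj}=-\varepsilon\bc_k\bc_j+O(\varepsilon^2)$ for $j\ne k$. Thus $(\Gamma_*\circ\Gamma_*)^{-1}=\mathrm{Id}-E\circ E+O(\varepsilon^4)$. The off-diagonal entries of $\Sigma$ are $O(\varepsilon)$, so
\[
\big[(\Gamma_*\circ\Gamma_*)^{-1}\Sigma\big]_{kk}=\Sigma_{kk}+O(\varepsilon^3)=m_k^*+\varepsilon^2\bc_k^2\sum_{j\ne k}\bc_j^2+O(\varepsilon^3).
\]
By the Sherman--Morrison formula, $(\Gamma_*\bc)_k=\gamma\bc_k/m_k^*$ with $\gamma=1+O(\varepsilon)$ independent of $k$. Since $\sum_k\bc_k=0$,
\[
\mathcal Q=\varepsilon^2\sum_k\bc_k^3\sum_{j\ne k}\bc_j^2+O(\varepsilon^3)=(-5+16-5)\varepsilon^2+O(\varepsilon^3).
\]
So the average of $\bc^\top v$ is $-12\sigma_\xi^2\varepsilon^2(1+O(\varepsilon))/\beta+O(L\rho/\beta)$.

Finally, Lemmas \ref{Prec} and \ref{Split}(c) give $\lambda\alpha_2=\sqrt{p_i}\,(2\sqrt\varepsilon\,\bc^\top v+O(\beta^{-3}))$. Sum over the $i^D$ cells and use $i^Dw_i\sqrt{p_i}=i^s$.
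\end{proof}

Groups $l-1$ and $l$ may not yet have reached this regime. For them an upper bound on the modulus is enough.

\begin{lemma}\label{Trans}
If $t$ is in epoch $l\ge2l_0^2$ and $i\in\{l-1,l\}$, then $|\Theta_i|\le CL^2l^{s-B}$.
\end{lemma}

\begin{proof}
Write $p=p_i$ and $\vartheta=Ll^{-B}$. Let $n(\tau)$ be the minimum of $\varsigma_k^{-2}$ over the whole group at time $\tau$. It is nondecreasing. In this proof, $n$ denotes $n(t)$. By \eqref{Index}, a point of the group selected at $\tau\in[t_i,t]$ has
\begin{equation}\label{Rule}
N_k\le\varsigma_k^{-2}\le(1+C\vartheta)\,n(\tau).
\end{equation}
If $n\le pl^{-2B}$, all counts are $O(pl^{-2B})$. Then \eqref{Normal} gives $|\alpha_2|\le CL\sqrt{N_2}\le C\vartheta\sqrt p$, which suffices.

Otherwise, let $\tau_0\ge t_i$ be the first time with $n(\tau_0)\ge pl^{-3B}$. Below, $\lesssim$ and $\approx$ allow additive errors $O(\vartheta n)$. All counts are $\approx0$ at $\tau_0$, and they are $O(n)$ up to time $t$. From $\tau_0$ on, the eigenvalues of $A$ are at least $cpl^{-3B}$. Lemma \ref{Prec} then gives $\varsigma_k^{-2}=(1+O(\delta_l))\pi_k$, where $\pi_k=N_k$ for a guard and
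\[
\pi_1=N_1+\phi(N_3),\qquad\pi_3=N_3+\phi(N_1),\qquad\pi_2=N_2+\frac{4}{1/p+1/N_1+1/N_3}.
\]
Here $\phi(h)=(1/p+4/N_2+1/h)^{-1}$, with $1/0=\infty$. The $\pi_k$ are Lipschitz in the counts, with an absolute constant. By \eqref{Rule}, a selected point has $\pi_k\lesssim n$ and $\pi_k\lesssim\pi_j$ for all $j$.

We derive three pairs of inequalities. Each holds at $\tau_0$, and each can be violated only by increasing the count on its left side. It therefore suffices to check it when that point is selected.

\emph{First, $\frac34N_2\lesssim N_1$ and $\frac34N_2\lesssim N_3$.} When point $2$ is selected, $N_2\le\pi_2\lesssim\pi_1\le N_1+N_2/4$. The same holds for $N_3$.

\emph{Second, $N_1\lesssim N_3$ and $N_3\lesssim N_1$.} We have $\phi'\le1$, and $\phi'(h)\le1/16$ for $h\ge\frac34N_2$. If point $1$ is selected with $N_1\ge N_3$, the first pair gives $\frac{15}{16}(N_1-N_3)\lesssim\pi_1-\pi_3\lesssim0$. The other case is symmetric.

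\emph{Third, $N_2\lesssim\varphi(N_1)$ and $\varphi(N_1)\lesssim N_2$,} for the following function $\varphi$. Let $\Psi(h,h')$ be $\pi_2-\pi_1$ at the counts $(h,h',h)$. Direct calculation gives
\[
\Psi(h,0)=h\,\frac{2p-h}{2p+h},\qquad\tfrac34\le\partial_{h'}\Psi\le1,\qquad-2\le\partial_h\Psi\le-\tfrac12\quad\text{for }h\ge2p .
\]
So $\varphi(h)=\min\{h'\ge0:\Psi(h,h')\ge0\}$ vanishes for $h\le2p$, and is nondecreasing and Lipschitz. By the second pair, selecting point $2$ requires $\Psi(N_1,N_2)\lesssim0$, and selecting point $1$ requires $0\lesssim\Psi(N_1,N_2)$. These give the two inequalities.

Hence at time $t$ the first three counts of each cell are $\approx(h,\varphi(h),h)$ for some $h$. Along this curve $\min_{k\le3}\pi_k=\pi_1$, which increases in $h$ with slope at least one. Also $\min_{k\le3}\pi_k\approx n$. The lower bound holds by the definition of $n$, and the upper bound by considering the last selection among these three points. Similarly $N_k\approx n$ for each guard.

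All cells therefore have the same counts up to $O(\vartheta n)$. The eigenvalues of $A$ are at least $cn$ at time $t$. So $A=(1+O(\vartheta))A_0$ as quadratic forms, where $A_0$ is the matrix of one fixed cell. By Lemma \ref{Split}(c),
\[
\lambda\alpha_2=(P_iA_0^{-1}\bS)_2+O(\vartheta L\sqrt p).
\]
By (E1), the sum of $\bS$ over the cells is $O(L\sqrt{i^Dn})$. Thus $|\Theta_i|\le Ci^s(Li^{-D/2}+\vartheta L)$.
\end{proof}

\subsubsection{End of the proof}

Let $t\ge t_*$ be in epoch $l$. All groups $l/2\le i\le l-2$ exist, are young, and have $\varepsilon\ge c$. The main term in Lemma \ref{Bias} is negative for the other young groups too. Together with Lemmas \ref{Split}(a) and \ref{Trans}, this gives
\begin{equation}\label{Theta}
\Theta\le l^{s+1-B}\big(-c+CL^3l^{-B/2}+CL^2/l\big)\le-\tfrac c2\,l^{s+1-B}.
\end{equation}

Put $\Phi=(K_{x^+}-K_{x^-})/(2z_0)$. This function is odd. By (S1), $\|\Phi\|\le C$ and $|\Phi(x)|\le C|z|$. Moreover $\partial_z\Phi(0)=-\kappa'(|x^+|)/|x^+|\ge c$. Lemma \ref{Split}(b) yields
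\begin{equation}\label{Final}
\langle\hat\mu_t,\Phi\rangle=\Theta\,\partial_z\Phi(0)+\sum_{x\in Y}\alpha_x\Phi(x)+O(\delta_l).
\end{equation}
Only $x^\pm$ and the probes in $Y$ contribute to the sum.

For a probe $x$ of a group $i$ contained in $Y$, let $G_x$ be the least-norm interpolant of $\mathbf 1_2$ on its projected cell. Let $g_x$ be the function given by Lemma \ref{Test}, with $Z$ the whole cell. Then $\alpha_x=\langle H,g_x\rangle$ and $\|g_x\|^2\le Cp_i$. For another probe $x'$ of the group, $\langle g_x,g_{x'}\rangle=\langle g_x-G_x,g_{x'}\rangle=O(\delta_ip_i)$. Hence the contribution of the group is at most
\[
\|H\|\,\Big\|\sum_x\Phi(x)g_x\Big\|\le C\|H\|\,w_i\sqrt{i^Dp_i}=C\|H\|\,i^{s-D/2}.
\]

For $x^\pm$, testing $H$ with a fixed bump gives $|\alpha_{x^+}+\alpha_{x^-}|\le C\|H\|$. Since $N_{x^+}\le t_*$, \eqref{Normal} and Lemma \ref{Split}(b) give
\[
|\alpha_{x^+}|\le Ct_*(L+|e(x^+)|)\le Ct_*(|\Theta|+l^{0.8s}).
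\]
Also $|\Phi(x^\pm)|\le Cz_0=Ct_*^{-2}$. Altogether, the sum in \eqref{Final} has modulus at most
\[
C\Big(t_*^{-1}+\sum_{i\ge l_0^2}i^{s-D/2}\Big)(|\Theta|+l^{0.8s}).
\]
The first bracket is small for large $l_0$, and $s+1-B>0.9s$. So \eqref{Theta} and \eqref{Final} give
\begin{equation}\label{Rate}
\hat\mu_t(x^+)-\hat\mu_t(x^-)=2z_0\langle\hat\mu_t,\Phi\rangle\le-cz_0\,l^{s+1-B}.
\end{equation}
On the other hand,
\[
\beta_t|\sigma_t(x^+)-\sigma_t(x^-)|\le\beta_t\lambda^{-1/2}\|K_{x^+}-K_{x^-}\|\le Cz_0l^B .
\]
Thus $U_t(x^+)<U_t(x^-)$, which closes the induction on $t$.

It follows that $x_t\ne x^+$ for all $t>t_*$, and $\mathrm{Reg}_T\ge z_0^2(T-t_*)$. The right side of \eqref{Rate} tends to $-\infty$, so $\sup_X|\hat\mu_t-\mu|\to\infty$. \hfill$\blacksquare$

\section{An example}\label{Sec4}

Take the Mat\'ern kernel with $\nu=5/2$ in the plane,
\[
\kappa(r)=\big(1+\sqrt5\,r+\tfrac53r^2\big)e^{-\sqrt5\,r},
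\]
standard Gaussian noise and $\lambda=1$. The likelihood is then correctly specified, and $\hat\mu_t$ and $\sigma_t$ are the posterior mean and standard deviation. Let
\[
\beta_t=A_1+A_2\sqrt{\log(1+t)}
\]
with any $A_1,A_2>0$. Both assumptions hold, with $a=1/2$.

In the proof one can take $q=3$, $b=8$, $B=4$, $s=40$ and $D=600$. Since $l\asymp(\log t)^{1/8}$, \eqref{Rate} shows that the uniform error grows at least like $(\log t)^{37/8}$. The exploration bonus grows at most like $(\log t)^{1/2}$, and this is why the maximizer is never tried again.

The scales $r_l$ and the gap $z_0^2$ are far below machine precision, so we report no simulation. The theorem concerns asymptotic guarantees and does not predict behaviour at practical horizons.

\section{Conclusions}\label{Sec5}

Feeding a kernel ridge estimate back into the choice of the inputs can destroy both its convergence and the optimization that it is meant to serve. For Mat\'ern kernels with non-integer $\nu>1$ in dimension at least two, no power of the logarithm makes GP-UCB a no-regret algorithm on all compact sets. This holds under independent Gaussian noise and for functions of arbitrarily small norm. There is no conflict with \cite{GBP}, which uses stronger regularization and inputs independent of the noise, or with the guarantees for larger exploration parameters in \cite{CG,WWR}.

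The input space in Theorem \ref{Main} is constructed from the kernel and the tuning. The proof does not decide what happens when $X$ is a full cube, when $d=1$, when $\nu\le1$, or when $\nu$ is an integer.

\end{document}
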